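# Stationarity under Bounded Variance: The Exact Price of Tuning without a Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) gives two high-probability bounds on Adam's average squared gradient under bounded variance. The sharper one needs the failure probability $\delta$ in advance. We show that every first-order method pays for not knowing $\delta$, even when the smoothness, initial gap and variance bounds are known, and we determine the price.

Normalize these three bounds to one, and let $S_T$ be the sum of squared gradient norms at the $T$ queries. If a method's worst-case median of $S_T$ is at most $B$, then for $1\le h\le T/(4B)$ some one-dimensional convex problem gives $S_T>Bh^2$ with probability at least $\exp(-\mathcal O(Bh\log(1+h)))$. For each $B\ge\sqrt T$, one restarted minibatch method matches this tail for all $h$ and in all dimensions, up to absolute constants. Consequently, for tuning independent of $\delta$, the best confidence factor in a $T^{-1/2}$ bound valid for all $T$ and $\delta$ has order $\log(1/\delta)/\log\log(1/\delta)$. If the noise level $\sigma\ge1$ is also unknown, the bound $\mathcal O(\sigma^p\log^{q/2}(e/\delta)/\sqrt T)$, required only where it is at most one, is attainable exactly when $1/p+1/q\le1$ and $q\ge4/3$.

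## 1 Introduction

A high-probability guarantee can describe one algorithm at every confidence level, or a different algorithm for each level. For smooth nonconvex problems with sub-Gaussian noise, this distinction matters little. Write $\Lambda=\log(e/\delta)$. A single tuning of SGD has average squared gradient $\mathcal O(T^{-1/2}+\Lambda/T)$ with probability $1-\delta$, for every $\delta$ (Liu et al., 2023). Mean estimation with known variance behaves similarly: one estimator has sub-Gaussian deviations down to exponentially small $\delta$ (Devroye et al., 2016).

The analysis of Adam by Anonymous (2027) leaves a gap between the two kinds of guarantee. Under bounded variance, its rate is $\Lambda^4/\sqrt T$ for all $T$ and $\delta$ when the parameters ignore $\delta$, and $\min\{1,\sqrt{\Lambda/T}\}$ when they use it. The first proof lets the objective height grow with $\Lambda$, while the second keeps it bounded. This difference could come from the proof, from Adam, or from the problem itself. We therefore ask:

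*Which confidence guarantees can a single first-order method satisfy simultaneously under bounded variance?*

We find that the height must grow for every method. To perform well on a long, shallow slope, a method has to travel far. Noise with bounded variance can imitate that slope while the true objective rises. The main work is to show that this is the only obstruction. We do so with a restart rule under which a large total error can accumulate only through many separate failures of a gradient estimator.

**Contribution.** We study the sum $S_T$ of squared gradient norms at the queries, for methods that know the smoothness and initial gap bounds.

1. For known variance, we prove matching lower and upper bounds on the tail of $S_T$ in terms of its median (Theorems 1 and 2). With unit problem parameters, the worst-case quantiles of every method satisfy
$$Q(1/2)\,Q(\delta)\ \ge\ c\min\Big\{T,\frac{\Lambda}{\log(e+\Lambda)}\Big\}^2\qquad(\delta\le1/2).\tag{1}$$
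2. Over all methods, the factor $\Lambda^4$ above can be lowered to $\Lambda/\log(e+\Lambda)$ and no further. We also find the optimal tail for an unknown horizon. Among the noise classes of Assumption 2, one method attains $T^{-1/2}+\Lambda/T$ for all $\delta$ exactly in the sub-Gaussian case (Corollary 2).
3. For unknown $\sigma\ge1$, we find all attainable pairs of noise and confidence exponents, for bounds required only where they are at most one (Theorem 3).

The lower bounds cover Adam with arbitrary schedules. The matching upper bounds use other methods.

## 2 Preliminaries

A *method* starts at $x_0=0\in\mathbb R^d$. It chooses each query $x_t$ as a measurable function of a random seed and the earlier replies $g_0,\dots,g_{t-1}$. Let $\mathscr F_{t-1}$ be the history before reply $t$, including the seed. Put
$$\xi_t=g_t-\nabla f(x_t),\qquad S_T=\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2 .$$
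Thus $S_T/T$ is the criterion used by Anonymous (2027). Repeated queries count separately.

### 2.1 Restarted minibatch descent

Our estimator combines the vector median of means (Nemirovsky & Yudin, 1983; Hsu & Sabato, 2016) with the selection rule of Lepskii (1990), in the manner of Devroye et al. (2016).

Fix a scale $s>0$ and a power of two $m\ge16$, and take $m$ replies at one point. For each $k\in\{1,2,4,\dots,m\}$, split them into $k$ equal consecutive blocks. Let $\rho_k(z)$ be the least radius of a closed ball around $z$ that contains more than half of the block means. Let $\mu_k$ be the block mean minimizing $\rho_k$, with ties broken by index. With $r_k=4s\sqrt{k/m}$, define
$$\hat g=\mu_{\hat k},\qquad \hat k=\min\{k:\ \|\mu_k-\mu_l\|\le6r_l\text{ for all dyadic }l\in[k,m]\}.\tag{2}$$

**Algorithm 1.** Set $z=0$ and $E=0$. Repeat until $T$ queries have been made:

1. Query $m$ times at $z$ and compute $\hat g$ from (2).
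2. Set $E\leftarrow E+\|\hat g\|^2$.
3. If $E\le8$, set $z\leftarrow z-\hat g$. Otherwise restart: set $z\leftarrow0$ and $E\leftarrow0$.

The restarts divide the run into *epochs*.

### 2.2 Technical assumptions

**Assumption 1 (Objective).** The gradient of $f$ is $1$-Lipschitz, and $f(0)-f_\star\le1$, where $f_\star=\inf f$.

General smoothness and gap bounds $L,\Delta_0$ reduce to this case by rescaling. Then $S_T$ and $\sigma^2$ are measured in units of $L\Delta_0$. We repeatedly use the standard consequence $\|\nabla f\|^2\le2(f-f_\star)$.

A *profile* is a concave function $\varphi$ on $[0,\infty)$ with $\log(1+u)\le\varphi(u)\le u$. Every profile is nondecreasing, and $\varphi(u)/u$ is nonincreasing.

**Assumption 2 (Noise).** Almost surely,
$$\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0,\qquad \mathbb E\big[e^{\varphi(\|\xi_t\|^2/\sigma^2)}\mid\mathscr F_{t-1}\big]\le2 .$$

Let $\mathcal P_\varphi(\sigma)$ be the class of instances satisfying both assumptions, in any dimension. The profile $\varphi(u)=u$ gives sub-Gaussian noise. The profile $\varphi(u)=\log(1+u)$ gives exactly conditional variance at most $\sigma^2$, and we write $\mathcal P(\sigma)$ for this class.

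**Quantiles and notation.** For a given method, $Q(\delta)=Q_T(\delta)$ is the least $u$ such that $\mathbb P(S_T>u)\le\delta$ throughout $\mathcal P(1)$. We write
$$\Lambda=\log(e/\delta),\qquad \ell(y)=\frac{y}{\log(e+y)} .$$
The function $\ell$ is increasing and subadditive. Constants $c,C$ are absolute unless stated otherwise. All lower bounds remain valid when the classes are restricted to $d=1$.

## 3 Main results

### 3.1 Typical progress forces a tail

A slope of height one and length $\sqrt h$ has squared gradient $1/h$. A method with total cost $B$ must cross it within about $Bh$ queries. On a quadratic centered at the starting point, the same queries eventually cost $h$ each.

**Theorem 1 (Lower bound for every method).** *Let $B\ge1$, $\sigma>0$ and $1\le h\le T/(4B)$. Let $\varphi(u)=\log(1+u)$, or let $\varphi$ be any profile and assume $h\ge\sigma^2$. Suppose a method satisfies $\mathbb P(S_T\le B)\ge1/2$ on every noiseless one-dimensional instance. Then, on some convex one-dimensional instance in $\mathcal P_\varphi(\sigma)$,*
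$$\mathbb P(S_T>Bh^2)\ \ge\ \tfrac12\exp\big(-32Bh\,\varphi(h/\sigma^2)\big).$$

**Theorem 2 (Matching upper bound).** *Let $\sigma>0$ and $B\ge\max\{1,\sigma\sqrt T\}$. Run Algorithm 1 with $s=\sigma$ and with $m$ the least power of two that is at least $25600B$. For every profile $\varphi$, every instance in $\mathcal P_\varphi(\sigma)$ and every $h\ge1$,*
$$\mathbb P(S_T>CBh^2)\ \le\ \exp\big(-Bh\,\varphi(h/\sigma^2)\big).$$
*In addition, $S_T\le4T+T^2/B$ on every path.*

The tuning uses none of $h$, $\varphi$ or $d$. The pathwise bound shows that the tail ends at $h$ of order $T/B$, where the range of Theorem 1 also ends. The smallest permitted $B$ corresponds to the usual optimal rate at fixed confidence (Ghadimi & Lan, 2013; Arjevani et al., 2023).

### 3.2 Optimal rates with parameters independent of $\delta$

Take $\sigma=1$ and define
$$\Gamma(B,\Lambda)=B\min\{T/B,\ \ell(\Lambda/B)\}^2 .$$

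**Corollary 1 (Quantile frontier).** *If $Q(1/2)\le B$, then $\max\{B,Q(\delta)\}\ge c\,\Gamma(B,\Lambda)$ for all $\delta\in(0,1)$. In particular, (1) holds. Conversely, for each $B\ge\sqrt T$, the method of Theorem 2 satisfies*
$$Q(\delta)\le C\big(B+\Gamma(B,\Lambda)\big)\qquad\text{for all }\delta\in(0,1).$$

So if a method has worst-case median $B\ge\sqrt T$, Algorithm 1 with that $B$ is at least as good at every $\delta\le1/2$, up to an absolute constant.

**Corollary 2.** *Consider methods that do not depend on $\delta$.*

*(a) (Best confidence factor.) If $Q_T(\delta)\le w(\Lambda)\sqrt T$ for all $T,\delta$, with $w$ finite, then $w(\Lambda)=\Omega(\ell(\Lambda))$ as $\Lambda\to\infty$. Algorithm 1 with $B=\sqrt T$ attains $w=C\ell$.*

*(b) (Noise classes.) A bound $S_T=\mathcal O(\sqrt T+\Lambda)$ with probability $1-\delta$, uniform over $T$, $\delta$ and $\mathcal P_\varphi(1)$, is attainable if and only if $\inf_{u>0}\varphi(u)/u>0$.*

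*(c) (Unknown horizon.) One method that does not depend on $T$ satisfies, for all $T,\delta$,*
$$Q_T(\delta)\le C\big(\sqrt T+\min\{T,\ell(\Lambda)\}^{3/2}\big).$$
*Every method that does not depend on $T$ and has $Q_T(1/2)\le A\sqrt T$ for all $T$ satisfies $Q_T(\delta)\ge(c/A)\min\{T,\ell(\Lambda)\}^{3/2}$ for $\delta\le1/2$.*

### 3.3 Optimal exponents with an unknown noise level

Call $(p,q)\in(0,\infty)^2$ *attainable* if there are a constant $C_{p,q}$ and one method for each $T$ with the following property. For all $\sigma\ge1$ and $\delta\in(0,1)$, and throughout $\mathcal P(\sigma)$,
$$\frac{S_T}{T}\le\frac{C_{p,q}\,\sigma^p\Lambda^{q/2}}{\sqrt T}\tag{3}$$
holds with probability at least $1-\delta$ whenever the right side is at most one. This restriction keeps the informative range, since never moving already gives $S_T/T\le2$.

**Theorem 3 (Attainable exponents).** *The pair $(p,q)$ is attainable if and only if*
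$$\frac1p+\frac1q\le1\qquad\text{and}\qquad q\ge\frac43 .$$
*The second condition is necessary even if (3) is required only for $\sigma=1$.*

SGD tuned with $\sigma$ has $p=1$ at fixed confidence. A method that knows neither $\sigma$ nor $\delta$ cannot combine this noise dependence with any power of $\Lambda$.

### 3.4 Comparison of confidence dependence

The table lists upper bounds on $S_T/T$ at $\sigma=1$. The Adam rows are from Anonymous (2027), at fixed dimension and offset.

| Method | Uses $\delta$ | $\Lambda\le\sqrt T$ | $\sqrt T<\Lambda\le T$ |
|---|---|---|---|
| Adam | no | $\Lambda^2/\sqrt T$ | $\Lambda^4/\sqrt T$ |
| Adam | yes | $\sqrt{\Lambda/T}$ | $\sqrt{\Lambda/T}$ |
| Algorithm 1, $B=\sqrt T$ | no | $1/\sqrt T$ | $\ell(\Lambda/\sqrt T)^2/\sqrt T$ |
| Algorithm 1, $B=\sqrt T+2\Lambda$ | yes | $1/\sqrt T$ | $\Lambda/T$ |

The last row is Theorem 2 at $h=1$. Now let $\Lambda=T^\alpha$ with $1/2<\alpha\le1$. By Corollary 1, every method with median $\mathcal O(\sqrt T)$ has $Q(\delta)/T=\Omega(T^{2\alpha-3/2}/\log^2T)$. This is polynomially worse than the last row. For $\alpha>2/3$ it is also polynomially worse than Adam tuned with $\delta$.

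At $\sigma=1$ the separation requires $\Lambda\gg\sqrt T$. With small noise it already appears at polynomially small $\delta$. Take $\sigma^2=1/T$ and $\delta=T^{-k}$, with $k\le T$ sufficiently large. Theorem 1 forces a quantile $\Omega(k^2)$ on every method with bounded median, while Theorem 2 with $B=k$ gives $\mathcal O(k)$.

## 4 Proof sketch

**Step 1 (Imitating a slope).** An oracle for a Huber function can return the exact gradient of a shallow slope with probability $\exp(-\mathcal O(\varphi(h/\sigma^2)))$ per query. After $\mathcal O(Bh)$ such replies, the method has made $Bh$ queries at objective height at least $h/2$. This gives Theorem 1.

**Step 2 (Capped estimation errors).** Let $e_i$ be the estimation error in batch $i$. Its tail may be polynomial, so $\sum me_i^2$ need not have exponential moments. Capping each $e_i^2$ at order $h$ gives a sum $W_h$ with exponential rate of order $\varphi(h/\sigma^2)/h$ (Lemma A.1).

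**Step 3 (Removing the cap).** Suppose $W_h\le mh^2$. The squared step lengths in an epoch sum to at most 8, so Cauchy–Schwarz keeps the objective height at $\mathcal O(h)$. An accepted estimate is bounded, so its squared error is then also $\mathcal O(h)$. By induction, no accepted error reaches the cap, and $S_T=\mathcal O(m+W_h)$ (Lemma A.2). Step 2 bounds the probability of $W_h>mh^2$, which gives Theorem 2.

**Step 4 (Unknown noise).** Two Bernoulli oracles with different variances force $1/p+1/q\le1$, and (1) forces $q\ge4/3$. For $q\le2$, Algorithm 1 with an inflated scale attains the boundary. For $q>2$, we use SGD with a step size that decreases polynomially in the number of restarts.

## 5 Related work

Jin et al. (2026a) prove a $\delta^{-1/2}$ guarantee for Adam with long memory, up to logarithms, and Jin et al. (2026b) show that this dependence is sharp for that tuning. Chezhegov et al. (2025) give related negative examples. Clipped methods reach logarithmic confidence with parameters that use $\delta$ (Nguyen et al., 2023). Galli et al. (2026) find a trade-off between rate and confidence for SGD under interpolation. These results concern particular methods. Armacki et al. (2026) study the asymptotic tails of SGD and clipped SGD on a fixed problem, whereas our hard problem varies with $T$ and $\delta$.

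For nonsmooth convex problems with sub-Gaussian noise, van Parys (2026) finds the optimal failure exponent at one prescribed accuracy. He also shows that the classical schedule for expected error misses it. Our results describe all accuracies of a single method.

The distinction between one confidence level and many is due to Devroye et al. (2016), and Lemma A.3 adapts their unknown-variance argument. Their theory gives no separation when the variance is known, in contrast to Theorem 1. Carmon & Hinder (2024) use rare samples to bound adaptivity in convex optimization. Imitating a second environment to turn typical performance into a tail bound is an idea from bandits (Fan & Glynn, 2021; Simchi-Levi et al., 2023). Restarts triggered by accumulated squared steps appear, for a different purpose, in Li & Lin (2022).

## 6 Conclusion

Under bounded variance with known problem parameters, a worst-case median $B\ge\max\{1,\sigma\sqrt T\}$ determines the best possible tail of $S_T$ up to constants. Both guarantees of Anonymous (2027) can be improved by changing the method. However, no method attains the second one for all $\delta$ without knowing $\delta$. Our results concern the average over queries, and we make no claim about a separately selected output point. We have not optimized the constants.

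## A Proofs of Lemmas and Theorems

### A.1 The lower bound

*Proof of Theorem 1.* Put $R=\sqrt h$, $b=(2h)^{-1/2}$ and $[x]_r=\max\{-r,\min\{x,r\}\}$. Define two convex $1$-smooth functions by
$$F'(x)=[x-R-b]_b,\qquad f'(x)=[x]_R .$$
Their initial gaps are $bR+b^2/2<1$ and $0$. Also $|F'-f'|\le2R$.

Let $n=\lfloor3Bh\rfloor+1$, so that $n\le4Bh\le T$. Run the method on $F$ with exact gradients. Each query with $x_t\le R$ costs $1/(2h)$. Hence, on a set of seeds of probability at least $1/2$, there are at most $2Bh$ such queries. For these seeds, more than $Bh$ of the first $n$ queries exceed $R$.

For $f$, take independent Bernoulli$(\pi)$ variables $\zeta_t$ and the unbiased oracle
$$g_t=f'(x_t)+\frac{\zeta_t-\pi}{1-\pi}\big(F'(x_t)-f'(x_t)\big).$$
Let $u=4h/\sigma^2$. In the bounded variance case, choose $\pi=1/(1+u)$. The variance is then at most $4h\pi/(1-\pi)=\sigma^2$.

For a general profile we have $u\ge4$, and we choose $\pi=e^{-2\varphi(u)}\le(1+u)^{-2}$. The moment in Assumption 2 is at most
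$$\pi e^{\varphi(u)}+\exp\frac{u\pi^2}{(1-\pi)^2}\le\frac1{1+u}+\exp\frac1{u(2+u)^2}<2 .$$
In both cases, concavity gives $\pi\ge\exp(-8\varphi(h/\sigma^2))$.

The event $\zeta_0=\dots=\zeta_{n-1}=1$ has probability $\pi^n$ and is independent of the seed. On it, the first $n$ replies are $F'(x_t)$, so the first $n$ queries agree with the noiseless run. Each query beyond $R$ now costs $h$. Therefore $\mathbb P(S_T>Bh^2)\ge\pi^n/2$. ∎

### A.2 Concentration of capped errors

Let $K=1600$. For each complete batch of Algorithm 1, let $e_i$ be the distance from its estimate to the true gradient. Define
$$W_h=m\sum_i\min\{e_i^2,Kh\}.$$

**Lemma A.1.** *Suppose the noise is conditionally centered and $\mathbb E[e^{\varphi(\|\xi_t\|^2/s^2)}\mid\mathscr F_{t-1}]\le1+\nu$, where $0<\nu\le1$. For all $h,y>0$,*
$$\mathbb P\Big(W_h>\frac{35K\nu s^2T}{m}+y\Big)\le\exp\Big(-\frac{y\,\varphi(h/s^2)}{8Kh}\Big).$$

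*Proof.* Condition on the history before one batch. Let $\mu$ be the true gradient, and put $U=\|\hat g-\mu\|^2/(Ks^2)$.

A block mean within $\rho_k(\mu)$ of $\mu$ has $\rho_k$-value at most $2\rho_k(\mu)$, so $\rho_k(\mu_k)\le2\rho_k(\mu)$. Any two strict majorities intersect, and thus
$$\|\mu_k-\mu\|\le3\rho_k(\mu).\tag{4}$$

*Moderate errors.* Each reply has conditional variance at most $\nu s^2$. By Chebyshev's inequality, each block mean is farther than $r_k$ from $\mu$ with probability at most $\nu/16$, conditionally on the earlier blocks. A union bound over sets of $\lceil k/2\rceil$ blocks gives
$$\mathbb P(\rho_k(\mu)>r_k)\le2^k(\nu/16)^{\lceil k/2\rceil}\le\nu2^{-k}.$$
Except with probability $2\nu2^{-k}$, we therefore have $\rho_l(\mu)\le r_l$ for all dyadic $l\ge k$. Then (4) gives $\hat k\le k$ and $\|\hat g-\mu\|\le9r_k$, so $U\le k/m$.

For $k=1$, the estimate on this event is the batch mean. Hence
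$$\mathbb E\min\{mU,1\}\le\nu/K+\nu\le2\nu.\tag{5}$$
For $1/m\le u\le1$, choose a dyadic $k\in(mu/2,mu]$. Since $\varphi(u)\le u$, we get
$$\mathbb P(U>u)\le2\nu e^{-m\varphi(u)/4}.\tag{6}$$

*Large errors.* Let $u>1$ and $v=e^{\varphi(25u)}\ge26$. By Markov's inequality, $\|\xi_t\|>5s\sqrt u$ has conditional probability at most $\nu/(v-1)$. The same union bound gives
$$\mathbb P\big(\rho_m(\mu)>5s\sqrt u\big)\le\nu\Big(\frac4{v-1}\Big)^{m/2}\le\nu v^{-m/4}.$$
Outside this event, (2) and (4) give $\|\hat g-\mu\|\le24s+15s\sqrt u\le39s\sqrt u$. So (6) holds for every $u\ge1/m$.

*Exponential moment.* Put $w=h/s^2$ and $\lambda=\varphi(w)/(8w)\le1/8$. Concavity gives $\lambda u\le\varphi(u)/8$ on $[0,w]$. Use (5) below $1/m$ and (6) above it:
$$\begin{aligned}
\mathbb Ee^{\lambda m\min\{U,w\}}-1&=\int_0^w\lambda me^{\lambda mu}\,\mathbb P(U>u)\,du\\
&\le2e^{1/8}\lambda\nu+2\lambda\nu m\int_0^\infty(1+u)^{-m/8}du\le35\lambda\nu .
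\end{aligned}$$
The last step uses $m\ge16$. Iterating over the at most $T/m$ complete batches gives
$$\mathbb E\exp\big(\lambda W_h/(Ks^2)\big)\le\exp(35\lambda\nu T/m).$$
Markov's inequality finishes the proof. ∎

### A.3 Conversion to squared gradients

**Lemma A.2.** *Let $h\ge1$. On every path of Algorithm 1 with $W_h\le mh^2$,*
$$S_T\le2m+3W_h\le5mh^2 .$$

*Proof.* Consider an epoch with points $z_0=0,z_1,\dots,z_n$, each used for at most $m$ queries. Its accepted estimates satisfy $\sum_{i<n}\|\hat g_i\|^2\le8$. Write $G_i=\|\nabla f(z_i)\|$ and $H_i=f(z_i)-f_\star$. For $i<n$, smoothness gives
$$H_{i+1}-H_i\le-\langle\nabla f(z_i),\hat g_i\rangle+\tfrac12\|\hat g_i\|^2=\tfrac12(e_i^2-G_i^2).\tag{7}$$
The middle expression is also at most $e_i\|\hat g_i\|$.

We claim that $e_i^2\le32h$ for all $i<n$. Suppose this holds before index $i$. Those errors are below the cap $Kh$, so $\sum_{j<i}e_j^2\le W_h/m\le h^2$. By Cauchy–Schwarz,
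$$H_i\le1+\sum_{j<i}e_j\|\hat g_j\|\le1+\sqrt8\,h\le4h .$$
Hence $G_i\le\sqrt{8h}$, and $e_i\le G_i+\|\hat g_i\|\le2\sqrt{8h}$. This proves the claim.

Summing (7) and using $G_n^2\le2H_n$ gives
$$\sum_{i\le n}G_i^2\le2+\sum_{i<n}e_i^2.\tag{8}$$
If the epoch ends in a restart, then
$$8<\sum_{i\le n}\|\hat g_i\|^2\le2\sum_{i\le n}(G_i^2+e_i^2)\le4+4\sum_{i\le n}e_i^2 .$$
Such an epoch contributes at least $m$ to $W_h$, whether or not its last error is capped. There are therefore at most $1+W_h/m$ epochs. Multiply (8) by $m$ and sum over epochs. By the claim, the error terms total at most $W_h$. ∎

*Proof of Theorem 2.* We have $16KB\le m<32KB$ and $\sigma^2T\le B^2$, so $35K\sigma^2T/m\le m/2$. Lemma A.1 with $\nu=1$ and $y=mh^2/2$ gives
$$\mathbb P(W_h>mh^2)\le\exp\big(-Bh\,\varphi(h/\sigma^2)\big).$$
Lemma A.2 now proves the tail bound with $C=160K$.

An epoch has at most $T/m$ moves, so Cauchy–Schwarz gives $\|x_t\|^2\le8T/m$. Consequently $\|\nabla f(x_t)\|^2\le4+16T/m\le4+T/B$, which gives the pathwise bound. ∎

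### A.4 Quantile bounds

*Proof of Corollary 1.* The first query can cost 2, so $Q(1/2)\ge2$. Put $y=\Lambda/B$ and $h=\min\{T/B,\ell(y)\}/64$.

If $h<1$, then $\Gamma\le2^{12}B$. Otherwise $\Lambda\ge64$ and $32Bh\log(1+h)\le\Lambda/2$. Theorem 1 then gives $\mathbb P(S_T>Bh^2)\ge e^{-\Lambda/2}/2>\delta$, so $Q(\delta)\ge2^{-12}\Gamma$. For (1), take $B=Q(1/2)\le Q(\delta)$ and use $B\ell(\Lambda/B)\ge\ell(\Lambda)$.

For the upper bound, take $h=1+2\ell(y)$. Since $\log x\le\sqrt x$, we have $1+h\ge\sqrt{e+y}$. Thus $Bh\log(1+h)\ge\Lambda$, and Theorem 2 gives $Q(\delta)\le CB(1+\ell(y)^2)$. The pathwise bound gives $Q(\delta)\le2B+3T^2/B$. Take the smaller of the two. ∎

*Proof of Corollary 2.* Write $\kappa=\ell(\Lambda)\ge1/2$. Since $\Lambda/\sqrt\kappa\ge\sqrt\Lambda$ and $\log(e+\sqrt\Lambda)\ge\frac12\log(e+\Lambda)$,
$$\ell(\Lambda/\sqrt\kappa)^2\le4\kappa.\tag{9}$$

(a) Inequality (1) at $T=\lceil\kappa\rceil$ gives $w(\log2e)\,w(\Lambda)\ge c\kappa$. For the upper bound, $\Gamma(\sqrt T,\Lambda)/\sqrt T=\min\{T,\ell(\Lambda/\sqrt T)^2\}$. This is at most $\kappa$ if $T\le\kappa$, and at most $4\kappa$ otherwise by (9).

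(b) If $\varphi(u)\ge au$ with $a>0$, apply Theorem 2 with $B=\sqrt T$ and $h^2=1+\Lambda/(aB)$.

Conversely, suppose the bound holds with constant $A\ge1$. The median is then at most $B=3A\sqrt T$. Fix $h\ge1$, take $T$ large enough that $h\le T/(4B)$, and set $\Lambda=2+32Bh\varphi(h)$. Theorem 1 implies
$$Bh^2\le A(\sqrt T+\Lambda)\le B+32ABh\varphi(h).$$
Let $h\to\infty$. Since $\varphi(u)/u$ is nonincreasing, its infimum is at least $1/(32A)$.

(c) For the lower bound, use $Q_T(\delta)\ge Q_n(\delta)$ with $n=\min\{T,\lceil\kappa\rceil\}$, and apply (1) at horizon $n$.

For the upper bound, run Algorithm 1 afresh on stages of length $n_j=2^j$, $j\ge0$, with $B=\sqrt{n_j}$. Only stages with $n_j\le T$ meet the first $T$ queries. Apply Corollary 1 conditionally to stage $j$, with failure probability $\delta e^{-j-1}$. We have $(j+1)/\sqrt{n_j}\le2$ and $\ell$ is subadditive. So with probability at least $1-\delta$, every stage $j$ costs at most
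$$C\sqrt{n_j}+C\min\big\{n_j^{3/2},\ \sqrt{n_j}\,\ell(\Lambda/\sqrt{n_j})^2\big\}.$$
The first terms sum to $\mathcal O(\sqrt T)$. The minima with $n_j\le\kappa$ sum to $\mathcal O(\min\{T,\kappa\}^{3/2})$.

Stages with $n_j>\kappa$ occur only if $\kappa<T$. For them, put $t=\sqrt{\kappa/n_j}<1$ and use
$$\ell(ty)\le t\big(1+\log(1/t)\big)\ell(y)\le4t^{3/4}\ell(y).$$
By (9), the minimum is at most $64\kappa^{3/2}(\kappa/n_j)^{1/4}$. These terms sum to $\mathcal O(\kappa^{3/2})$. ∎

### A.5 Necessity in Theorem 3

**Lemma A.3.** *Let $\sigma^2\ge18$. Suppose a method has $\mathbb P(S_T\le T)\ge1/2$ on all one-dimensional instances in $\mathcal P(\sigma)$. Then some one-dimensional instance in $\mathcal P(1)$ has $\mathbb P(S_T>T)\ge\frac14\sigma^{-72T/\sigma^2}$.*

*Proof.* Let $a=(\sigma^2-1)/\sqrt8$ and
$$g_t=x_t+\sqrt2+1/a-a\zeta_t .$$
Under $\mathbb P_i$, let the $\zeta_t$ be independent Bernoulli$(\pi_i)$, where $\pi_0=1/a^2$ and $\pi_1=\sigma^2/a^2\le9/\sigma^2$. Under $\mathbb P_0$ this is an oracle for $f_0=(x+\sqrt2)^2/2$ with variance at most 1. Under $\mathbb P_1$ it is an oracle for $f_1=(x-\sqrt2)^2/2$ with variance at most $\sigma^2$.

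Let $N=\sum_{t<T}\zeta_t$. By the hypothesis and Markov's inequality, the event
$$\Big\{\sum_{t<T}f_1'(x_t)^2\le T,\quad N\le36T/\sigma^2\Big\}$$
has $\mathbb P_1$-probability at least $1/4$. On it, $d\mathbb P_0/d\mathbb P_1\ge\sigma^{-2N}\ge\sigma^{-72T/\sigma^2}$. Also $\sum_{t<T}f_0'(x_t)^2\ge3T$ there, because $f_0'^2+f_1'^2\ge4$. ∎

Now suppose $(p,q)$ is attainable and $T$ is large. At $\sigma=1$, choose $\Lambda\asymp T^{1/q}$ so that the right side of (3) equals one. Then $Q(\delta)\le T$, while $Q(1/2)=\mathcal O(\sqrt T)$. Inequality (1) gives
$$\min\{T,\ T^{1/q}/\log T\}=\mathcal O(T^{3/4}),$$
so $q\ge4/3$.

Next, at failure probability $1/2$, choose $\sigma^2\asymp T^{1/p}$ so that the right side of (3) equals one. Lemma A.3 applies. Comparing its conclusion with $Q(\delta)\le T$ gives $T^{1/q}=\mathcal O(1+T^{1-1/p}\log T)$. Hence $1/p+1/q\le1$.

### A.6 Sufficiency in Theorem 3

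Since $\sigma\ge1$, it suffices to treat $p=q/(q-1)$. We work in the range where the right side of (3) is at most one, with $C_{p,q}$ sufficiently large.

**The case $4/3\le q\le2$.** Run Algorithm 1 with $s^2=T^{1/p}$ and with $m$ the least power of two that is at least $16\sqrt T$. In our range, $\sigma\le s$ and $\Lambda^q\le T$. Define
$$Z=\sigma^2\sqrt T+s^2\Lambda+\Lambda^2/\sqrt T,\qquad h=32K\sqrt{Z/m}\ge1 .$$
Apply Lemma A.1 with $\varphi(u)=\log(1+u)$, $\nu=\sigma^2/s^2$ and $y=mh^2/2$. We have $35K\sigma^2T/m\le mh^2/2$ and $\log(1+u)\ge u/(1+u)$. Therefore
$$\mathbb P(W_h>mh^2)\le\exp\Big(-\frac{\min\{mh^2/s^2,\ mh\}}{32K}\Big)\le e^{-\Lambda}.$$
Lemma A.2 gives $S_T\le CZ$ with probability at least $1-\delta$.

It remains to bound $Z$. Since $p\ge2$, we have $\sigma^2\le\sigma^p$. Since $q\le2$,
$$s^2\Lambda=T(\Lambda/T^{1/q})\le T(\Lambda/T^{1/q})^{q/2}=\sqrt T\Lambda^{q/2}.$$
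Since $q\ge4/3$, we have $\Lambda^{2-q/2}\le\Lambda^q\le T$. Together these give $Z\le\sqrt T(\sigma^p+2\Lambda^{q/2})$, which proves (3).

**The case $q>2$.** We use a second method.

**Algorithm 2.** Epoch $j\ge1$ starts at $0$ and uses $m_j=\sqrt T\,j^{q/2-1}$. After receiving $g_t$, sum the squared norms of all replies in the epoch, including $g_t$. If the sum is at most $m_j^2$, set $x_{t+1}=x_t-g_t/m_j$. Otherwise start epoch $j+1$.

Let $X_j$ be the contribution of epoch $j$ to $S_T$, with $X_j=0$ if that epoch makes no query.

**Lemma A.4.** *Let $M\ge\max\{m_j,\sigma^2\}$ and $1\le y\le m_j/16$. On $\mathcal P(\sigma)$, conditionally on the history before epoch $j$, we have $\mathbb P(X_j>15My)\le e^{-y}$.*

*Proof.* Write $m=m_j$ and index the epoch's queries by $0,\dots,N-1$. Put
$$G_t=\|\nabla f(x_t)\|,\qquad H_t=f(x_t)-f_\star,\qquad Y_t=\langle\nabla f(x_t),g_t\rangle .$$
Let $H=8My/m\le M/2$. Let $\tau$ be the first $t<N$ with $H_t\ge H$, or $N$ if there is none. The event $\{t<\tau\}$ is determined before reply $t$. On it, $G_t^2\le2H\le M$. So $Y_t$ has conditional mean $G_t^2$ and conditional second moment at most $G_t^2(G_t^2+\sigma^2)\le2MG_t^2$.

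As in Bercu & Touati (2008), we use $e^{x-x^2/2}\le1+x+x^2/2$. This holds because the derivative of $\log(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. With $\lambda=1/(2M)$, it gives, for $t<\tau$,
$$\mathbb E\big[e^{-\lambda Y_t-\lambda^2Y_t^2/2}\mid\mathscr F_{t-1}\big]\le1-\lambda G_t^2/2\le e^{-\lambda G_t^2/2}.$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-y}$,
$$\sum_{t<n}\Big(\frac{G_t^2}2-Y_t-\frac{Y_t^2}{4M}\Big)\le2My\qquad\text{for all }n\le\tau .$$

Take $n=\min\{\tau,N-1\}$. All steps before $n$ were accepted, so $\sum_{t<n}\|g_t\|^2\le m^2$. Hence $\sum_{t<n}Y_t^2/(4M)\le Hm^2/(2M)\le4My$. Smoothness also gives $mH_n\le\frac32m-\sum_{t<n}Y_t$. Combining these bounds,
$$\tfrac12\sum_{t<n}G_t^2+mH_n\le7.5My<mH .$$
Thus $H_n<H$, which forces $n=N-1$. Finally, $X_j\le\sum_{t<n}G_t^2+2H_n\le15My$. ∎

To complete the proof, set
$$J=2\big\lceil\max\{(8\sigma^2)^{1/(q-1)},\,2\Lambda\}\big\rceil,\qquad M=m_J .$$
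Then $J^{q/2}\le C_q(\sigma^p+\Lambda^{q/2})$, so in our range $64J^{q/2}\le\sqrt T$. In particular, $M\ge64J^{q-1}\ge\sigma^2$, and $m_j\ge64J$ for all $j$.

*Cost of the first $J$ epochs.* For $j\le J$, let $Z_j=\min\{X_j/(15M),4J\}$. By Lemma A.4, the conditional tail of $Z_j$ is at most $e^{-y}$ for all $y\ge1$. The conditional mean of $e^{Z_j/2}$ is therefore at most $e^{1/2}+e^{-1/2}<e$. It follows that $\sum_{j\le J}Z_j<4J$ except with probability $e^{-J}$. On this event no $Z_j$ is truncated, and
$$\sum_{j\le J}X_j\le60JM=60\sqrt T\,J^{q/2}\le T.\tag{10}$$

*Number of epochs.* Let $R_t=\min\{1,\|g_t\|^2/m_j^2\}$ if query $t$ lies in an epoch $j\in(J/2,J]$, and let $R_t=0$ otherwise. Each of these epochs that ends in a restart contributes at least one to $\sum_tR_t$. Since $e^x\le1+2x$ on $[0,1]$, an exponential Markov bound gives
$$\sum_tR_t<2\sum_t\mathbb E[R_t\mid\mathscr F_{t-1}]+J/4$$
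except with probability $e^{-J/4}$. On the event (10),
$$\sum_t\mathbb E[R_t\mid\mathscr F_{t-1}]\le\frac{\sigma^2T+T}{m_{J/2}^2}\le2\sigma^2(J/2)^{2-q}\le J/8 .$$
So $\sum_tR_t<J/2$, and epoch $J+1$ never begins. Hence (10) bounds all of $S_T$. The total failure probability is at most $2e^{-J/4}\le\delta$. This proves (3) and completes the proof of Theorem 3. ∎
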